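# Asymptotic limits of screening with a bounded working set under a stochastic constraint

Claude

*Autonomous unpublished manuscript*

**Abstract** We study screening algorithms that work through a list of K solutions, hold at most M at a time, and never return to an eliminated solution. They must select the best solution under a stochastic constraint with probability 1 − α. We assume that the list is fixed in advance, that objective values are observed exactly, and that constraint outputs are normal with a known common variance. As α → 0, we find the least expected sample size attainable on each instance, and determine how closely one algorithm can approach it on all instances. If no solution lies in the tolerance zone of the constraint, the best ratio over lists of all lengths is Θ(log M). If the zone may be occupied, the best ratio is Θ(√K) for K ≥ max{64, M²}, and one solution in the zone suffices to force this. Both lower bounds persist when the objective has independent normal noise.

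**Keywords** Simulation · Ranking and selection · Stochastic constraint · Screening · Lower bounds

## 1 Introduction

Optimization via simulation often involves more candidate solutions than can be simulated together. A common remedy is to maintain a small working set, eliminate its weak members, and refill it (Tsai 2013). A stochastic constraint complicates this scheme, because a solution with a better objective value justifies an elimination only if it is feasible.

Tsai and Yang (2017) proposed three rapid screening algorithms for this situation. Algorithm A checks the feasibility of every new solution, which is expensive near the constraint boundary. Algorithm B-1 postpones the checks and loses the guarantee of correct selection; its variant B-2 recalls eliminated solutions at the end. Algorithm C keeps dominated solutions until a superior one is known to be feasible, so they occupy the working set and fewer solutions are visited. Their experiments raise the question of whether a better design could avoid all of these costs.

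Much is known when every solution remains available. Andradóttir and Kim (2010) gave valid procedures based on a tolerance zone around the constraint, and Healey et al. (2013) suspended the sampling of dominated solutions. Hunter and Pasupathy (2013) characterized optimal allocations. Katz-Samuels and Scott (2019) and Cai and Kandasamy (2025) proved instance-dependent bounds. Without constraints, one algorithm attains the optimal sample size of every instance as α → 0 (Garivier and Kaufmann 2016).

Sequentially revealed solutions have been studied without constraints by Hong and Nelson (2007) and in the streaming bandit literature (Assadi and Wang 2020; Jin et al. 2021). The closest lower bound that we know is due to Assadi and Wang (2022). It compares single-pass algorithms with the sample size attainable under unlimited memory.

Our benchmark is instead the best valid algorithm with the *same* working set. In the model of Sect. 2, with exact objective values and α → 0, we compute this benchmark and find the order of the best ratio to it. The main finding is that the tolerance zone changes the ratio from Θ(log M) to Θ(√K) for large K. A solution in the zone can be removed by showing that it is not clearly feasible. It can also remove others, by being shown not to be clearly infeasible. The algorithm may have to choose before it knows which use is needed.

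The logarithmic lower bound embeds the parking permit problem of Meyerson (2005), and its constant is the one that Coester and Turoczy (2026) obtained for that problem. Our algorithms adapt primal-dual methods for covering and paging (Young 1994; Buchbinder and Naor 2009), including the rounding by weight classes of Bansal et al. (2012). The statistical tools are change of measure and the pilot-then-verify scheme of Kiefer and Sacks (1963).

Section 2 gives the model, and Sect. 3 the bounds and algorithms. Section 4 relates them to rapid screening, and Sect. 5 concludes. Proofs are in the Appendix.

## 2 Framework

There is a fixed list of K ≥ 2 solutions. Solution i has objective value $x_i$, to be maximized, and its constraint mean should not exceed Q. We say that i is *above* s if $x_i>x_s$.

Except in Sect. 3.4, $x_i$ is revealed exactly when i is admitted, and any two objective values differ by at least the indifference-zone parameter δ. Minimizing a deterministic cost subject to a simulated service level is a problem of this kind (Atlason et al. 2004).

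The constraint outputs $Y_{ij}$ are independent and normal with known variance σ². Given the tolerance level ε, we rescale them as
$$U_{ij}=\frac{Y_{ij}-(Q-\epsilon)}{2\epsilon}\sim N(u_i,\tau^2),\qquad \tau=\frac{\sigma}{2\epsilon}.$$
As in Andradóttir and Kim (2010), the *type* of solution i is *desirable* if $u_i\le0$, *acceptable* if $0<u_i\le1$, and *unacceptable* if $u_i>1$.

An instance $\theta=(x_i,u_i)_{i\le K}$ is *admissible* if some desirable solution has only unacceptable solutions above it. That solution is the *best*. This is the condition in the guarantee of Tsai and Yang (2017).

Fix M ≥ 2 and put m = M − 1. A *screening algorithm* admits the solutions in list order. It may simulate or eliminate any solution it holds, and an eliminated solution is never simulated or selected again.

*Checkpoint* t < K is the moment just before solution t + 1 is admitted, and checkpoint K is termination. At checkpoint t the algorithm may hold at most $m_t$ solutions, where $m_t=m$ for t < K and $m_K=1$. A solution held at termination is selected. The algorithm may know K, randomize, and remember all observations.

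An algorithm 𝒫, with α as a parameter, is *valid* if for every α it stops almost surely and selects the best with probability at least 1 − α on every admissible instance. We count replications in *units* of $n_\alpha=2\tau^2\ln(1/\alpha)$. With T the total number of replications, put
$$C_{\mathcal P}(\theta)=\limsup_{\alpha\to0}\ \mathrm E_\theta[T]/n_\alpha .$$

## 3 Bounds and algorithms

### 3.1 Setting and notation

Define the rates $a_i=((1-u_i)^+)^2$ and $r_i=(u_i^+)^2$. For an allocation $N\in[0,\infty)^K$, the *evidence* against solution s at checkpoint t ≥ s is
$$e_s^t(N)=r_sN_s+\sum_{i\le t:\ x_i>x_s}a_iN_i .$$
The first term is evidence that s is not desirable. The sum is evidence that some solution above s is not unacceptable. Only acceptable solutions have both rates positive.

Call N *sufficient* if, for every t, at most $m_t$ solutions s ≤ t have $e_s^t(N)<1$. Let
$$V(\theta)=\min\Big\{\sum_iN_i:\ N\text{ is sufficient}\Big\}.$$
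We have $0<V(\theta)\le4K$. Indeed $\max(a_i,r_i)\ge1/4$, so among solutions with $N_i\ge4$ at most one has evidence below 1.

**Theorem 1** *For every admissible θ, the infimum of $C_{\mathcal P}(\theta)$ over valid screening algorithms is V(θ).*

The algorithms that approach this infimum are tuned to θ. The loss from using one algorithm on all instances is
$$R(K,M)=\inf_{\mathcal P\text{ valid}}\ \sup_{\theta\text{ admissible}}\frac{C_{\mathcal P}(\theta)}{V(\theta)} .$$
Define $R_0(K,M)$ in the same way, with the supremum restricted to instances that have no acceptable solution.

We describe our algorithms through *plans*. A plan is an idealized screening algorithm that learns $u_i$ when it admits i. It increases the allocations $N_i$ of held solutions, and may eliminate a solution only when the current evidence against it is at least 1. Its cost $\sum_iN_i$ must be bounded over all instances of length K.

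The *default plan* can take over from any state. It raises the allocation of every held or later solution to at least 4, and eliminates whatever it may. Lemma 2 in the Appendix converts any plan into a valid algorithm at asymptotically negligible extra cost.

### 3.2 Lists without acceptable solutions

Plan 1 maintains a deterministic set A of *open* solutions, which contains all held solutions. It computes fractional weights on A and rounds them to eliminations. To *refute* i means to raise $N_i$ to at least $1/r_i$ and eliminate i, if this has not been done already.

**Plan 1**

**Setup:** Draw ξ uniformly from [0, 1). Switch to the default plan if an acceptable solution appears.

**Admission:** Add the new solution t to A with weight $z_t=0$. Put $c_t=1/a_t$ if it is desirable and $c_t=1/r_t$ otherwise, so that $c_t\le1$. Desirable solutions always have $N_i=2c_iz_i$.

**Closing Rules:** Apply these whenever possible.

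1. If the desirable solutions above s ∈ A have total weight at least 1/2, remove s from A, and eliminate it if it is held.
2. If an unacceptable s ∈ A has $z_s=1/4$, refute it and remove it from A.

**Weighting Stage:** Write $k=|A|-m_t$. Run a clock y while k ≥ 1 and the unacceptable members of A have total weight below k/2. The weights evolve by
$$c_i\,\frac{dz_i}{dy}=g_i\Big(z_i+\frac1M\Big).$$
Here $g_i=1/k$ for unacceptable members of A, $g_i=1$ for desirable members other than the lowest member of A, and $g_i=0$ otherwise.

**Rounding Stage:** Class j ≥ 0 consists of the open unacceptable solutions with $2^{-j-1}<c_i\le2^{-j}$. Give each the mass $w_i=4z_i$, and let $\mu_j$ be the total mass of class j. Lay out consecutive half-open intervals of lengths $\mu_0,\mu_1,\dots$, starting at 0. Partition the interval of each class into sets $I_i$ of measure $w_i$, updating the previous partition as in Appendix A.3.

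1. Refute every open i for which $I_i$ meets ξ + ℤ.
2. While some class j has fewer than $\lfloor\mu_j\rfloor$ refuted members, refute its highest unrefuted member.

Then admit the next solution, if there is one.

**Theorem 2** *Let $\rho_1=1$ and $\rho_{j+1}=\rho_j/(1-e^{-\rho_j})$. For every M ≥ 2,*
$$\ln M\le\rho_{M-1}\le\liminf_{K\to\infty}R_0(K,M)\le\sup_KR_0(K,M)\le132\ln M .$$

The lower bound uses only desirable solutions. Coester and Turoczy (2026) show that this sequence satisfies $\rho_m=\ln m+\ln\ln m+o(1)$.

### 3.3 General lists

Call i *marginal* if $1/2<u_i\le1$. To *certify* i means to raise $N_i$ to at least $1/a_i$ and eliminate every solution below i, including later ones on admission. A marginal solution can be refuted for less than 4 units, but certifying it may cost far more.

**Plan 2**

**Setup:** Let K ≥ 4 and $B=\sqrt K$. Put $a_i'=a_i$ if $a_i\ge1/(2B)$, and $a_i'=0$ otherwise. Each admitted solution has two counters $p_i$ and $q_i$, initially 0.

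**Charging Stage:** While more than $m_t$ solutions are held, run a clock. For every held i, increase $q_i$ at rate $r_i$. For every held i except the lowest, increase $p_i$ at rate $a_i'$.

**Elimination Stage:** When a counter of a held solution i reaches 1, act as follows.

1. If it is $p_i$, certify i.
2. If it is $q_i$ and i is not marginal, refute i. If $u_i\le1/2$, also certify i, which costs nothing more because $a_i\ge r_i$.
3. If it is $q_i$ and i is marginal, *flush*: certify the highest held marginal solution with a′ > 0, if there is one, and then refute all held marginal solutions.

**Budget Rule:** If an action would take the total cost above K, switch to the default plan instead.

**Theorem 3** *For K ≥ 4 we have $R(K,M)\le120M+40\sqrt K$. If $K\ge\max\{64,M^2\}$, then*
$$\frac{\sqrt K}{27}\le R(K,M)\le160\sqrt K .$$
*The lower bound holds already for instances with exactly one acceptable solution.*

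In the lower bound, the acceptable solution arrives first and has a high objective value. Certifying it costs order √K, and so does working around the slot that it occupies. On one continuation of the list, constant cost would have been enough. On another, refuting it without certification leads to a cost of order K, where order √K would have been enough.

### 3.4 Noisy objectives

Suppose now that $x_i$ is not revealed. Each replication instead also returns $X_{ij}\sim N(x_i,\sigma_X^2)$, independent of everything else, with $\sigma_X$ known. Objective values are arbitrary. Validity is required whenever some desirable solution exceeds every other desirable or acceptable solution by at least δ. This is a special case of the bivariate normal model of Tsai and Yang (2017).

**Theorem 4** *Fix any $\sigma_X,\delta>0$. The lower bounds of Theorems 2 and 3 hold in this model, with V(θ) replaced by the infimum of $C_{\mathcal P}(\theta)$ over its valid screening algorithms.*

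## 4 Implications for rapid screening

When run through a fixed list with M solutions per iteration, Algorithms A, B-1 and C obey the restrictions of Sect. 2 on holding and eliminating solutions.

First consider an improving list in which every $u_i=0$. An allocation is sufficient exactly when $N_K\ge1$ and every m consecutive indices in {2, …, K − 1} receive at least one unit in total. Hence
$$V(\theta)=\left\lceil\frac{K-1}{M-1}\right\rceil .$$
Checking every solution separately, as Algorithm A does, costs at least one unit per solution. An ideal version of that design can therefore be improved here by a factor of about M − 1, and no further. In particular, the order of K/M units must be spent even though every solution is feasible.

Theorem 3 concerns the dilemma that Algorithm C faces: whether to keep an undecided solution, pay to certify it, or give it up. For fixed M, no valid rule resolves it within a factor bounded in K.

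Recall, as used in Algorithm B-2, removes this obstruction. If M ≥ K, a plan can admit everything and then buy an optimal allocation. Lemma 2 then gives R(K, M) = 1.

These are worst-case asymptotic statements, and the constants have not been optimized. We report no experiments. The lists used by Tsai and Yang are too short for the condition K ≥ M².

## 5 Conclusions

For fixed lists, exact objective values and α → 0, we have found the optimal sample size of each instance under irrevocable elimination. Without acceptable solutions, one algorithm comes within a factor O(log M) of it. A single acceptable solution raises the best factor to order √K for large K. Both orders are tight.

Our upper bounds do not cover noisy objectives, unknown variances, or lists generated from the simulation output. These cases, and the value of R(K, M) for M < K < M², remain open.

## Appendix

### A.1 Two reductions

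Let N(t) be the vector of replications taken by checkpoint t, measured in units. Put L = ln(1/α). In lower bounds we may assume that $C_{\mathcal P}$ is finite on the instances used.

**Lemma 1** *Let 𝒫 be valid, θ admissible, $C_{\mathcal P}(\theta)<\infty$ and η > 0. With probability tending to 1 as α → 0, for every t, each s eliminated by checkpoint t has $e_s^t(N(t))\ge1-\eta$.*

*Proof* Fix s ≤ t. Obtain θ′ from θ by setting $u_s'=\min(u_s,0)$, and $u_i'=\max(u_i,1+\alpha)$ for i above s. Then s is best in θ′. So the event D that s is eliminated by checkpoint t has $\Pr_{\theta'}(D)\le\alpha$.

With $d_i=u_i-u_i'$, the log-likelihood ratio of θ to θ′ at that checkpoint is
$$\ell=L\sum_id_i^2N_i(t)+\tau^{-2}\sum_id_i\sum_j(U_{ij}-u_i).$$
Under θ, the last term is a stopped martingale with second moment $O(\mathrm E_\theta T)=O(L)$. Also $d_s^2=r_s$, $d_i^2\to a_i$ for i above s, and $\mathrm E_\theta\sum_iN_i(t)=O(1)$. Thus $\ell/L-e_s^t(N(t))\to0$ in probability. Finally,
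$$\Pr\nolimits_\theta\{D,\ \ell\le(1-\eta/2)L\}\le e^{(1-\eta/2)L}\Pr\nolimits_{\theta'}(D)\le\alpha^{\eta/2}.$$
A union bound over s and t completes the proof. ∎

**Lemma 2** *For every plan and η > 0, there is a valid algorithm 𝒫 such that, for all admissible θ,*
$$C_{\mathcal P}(\theta)\le(1+\eta)\limsup_{\hat\theta\to\theta}\mathrm E[\text{cost of the plan on }\hat\theta].$$
*Here $\hat\theta$ has the same objective values and types as θ.*

*Proof* **The algorithm.** On admitting i, take $n_0=\lceil\sqrt{n_\alpha}\rceil$ pilot replications. Give the plan the value $\hat u_i$, defined as their mean minus $n_0^{-1/4}$. Let $\hat a_i,\hat r_i$ be the resulting rates. As the plan raises $N_i$, maintain $n_i=\lceil(1+\eta)N_in_\alpha\rceil$ further replications of i.

When the plan eliminates s, compute
$$H=\sqrt{\hat r_s}\sum_{j\le n_s}U_{sj}+\sum_{i\text{ above }s}\sqrt{\hat a_i}\sum_{j\le n_i}(1-U_{ij}),\qquad v=\hat r_sn_s+\sum_{i\text{ above }s}\hat a_in_i .$$
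The sums exclude pilot data, and $v\ge(1+\eta)n_\alpha$. Eliminate s if $H\ge\tau\sqrt{2v\ln(2/\alpha)}$.

Otherwise abandon the plan for the following *safe rule*. Give every held and later solution $\lceil8\tau^2\ln(2K/\alpha)\rceil$ fresh replications, and retain only the highest solution so far whose fresh mean is at most 1/2.

**Validity.** Imagine all pilot data and the plan's random choices drawn in advance, and condition on them. This fixes the whole run of the plan, including the sample sizes at any proposal to eliminate the best solution s.

Since $u_s\le0$ and $u_i>1$ above s, the corresponding H is normal with nonpositive mean and variance $\tau^2v$. The test therefore passes with probability at most α/2. The safe rule misclassifies some desirable or unacceptable solution with probability at most α/2. Outside these events the best is selected.

**Cost.** With probability tending to 1, every $\hat u_i$ lies in $(u_i-\kappa,u_i)$, where $\kappa=2n_0^{-1/4}$. For small α this preserves all types. On this event, the Cauchy–Schwarz inequality shows that each H has conditional mean at least $v-\kappa(v\sum_in_i)^{1/2}$.

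The plan has bounded cost, so $\sum_in_i=O(L)$. Hence $H/(\tau\sqrt v)$ has variance 1 and mean at least $\sqrt{2(1+\eta)L}-o(\sqrt L)$. All of the at most K tests thus pass with probability tending to 1. The pilots cost o(L), and T = O(L) always, which gives the bound. ∎

### A.2 Proof of Theorem 1

By Lemma 1 and the monotonicity of evidence, N(K)/(1 − η) is sufficient with probability tending to 1. Hence $C_{\mathcal P}(\theta)\ge V(\theta)$.

Conversely, let $N^*$ be optimal for θ. The rates are continuous in u. So throughout a neighborhood of θ, the allocation $(1+\eta)N^*$ gives evidence at least 1 wherever $N^*$ does under θ.

Consider the plan that allocates $(1+\eta)N_i^*$ on admitting i and eliminates whatever it may. It switches to the default plan as soon as its input leaves that neighborhood. Lemma 2 gives a valid algorithm with $C_{\mathcal P}(\theta)\le(1+\eta)^2V(\theta)$. ∎

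The same continuity argument gives $\limsup_{\hat\theta\to\theta}V(\hat\theta)\le V(\theta)$. To prove the upper bounds in Theorems 2 and 3, it therefore suffices to compare the costs of the plans with V.

### A.3 Upper bound in Theorem 2

Let $N^*$ be optimal and put $z_i^*=N_i^*/c_i$. Let Y be the total clock time, and W the final value of $\sum_ic_iz_i$. The weights and A do not depend on ξ. Each Weighting Stage ends, because some weight grows at a rate bounded away from zero and no weight exceeds 1/2.

**Capacity.** Suppose k ≥ 1 when the clock stops. The total mass is then at least 2k, so the intervals contain at least 2k points of ξ + ℤ.

If the interval of class j contains $\nu_j$ of them, then $\nu_j\le\lfloor\mu_j\rfloor+1$. After rounding, the number of refuted members of the class is at least
$$\max\{\lfloor\mu_j\rfloor,\min(\nu_j,1)\}\ge\nu_j/2 .$$
Thus at least k open solutions are refuted, and at most $m_t$ are held.

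**Fractional cost.** While the clock runs, its running condition and closing rule 1 give $\sum_ig_iz_i\le1/2+1/2$. Open desirable solutions are held, so there are at most M of them. Also $|A|/k\le M$. Hence $\sum_ig_i\le2M$ and W ≤ 3Y.

By closing rule 1, every admitted desirable solution above the lowest member of A is open. At least k members of A have $e_s^t(N^*)\ge1$. Averaging k of these inequalities gives $\sum_ig_iz_i^*\ge1$. Therefore
$$Y\le\sum_iz_i^*\int g_i\,dy=\sum_iz_i^*c_i\ln(1+Mz_i)\le V\ln(1+M/2)\le V\ln M .$$

**First rounding step.** Update the partition one solution at a time. Suppose the mass of solution i in class j changes by Δ, where removal from A counts as a decrease to zero.

Earlier classes are unaffected. In class j and in each later class, keep the owners of points that remain in the class interval, except those of a removed solution. Distribute the other points of that interval so as to restore the required measures. At most |Δ| measure is newly assigned in each class.

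A set meets ξ + ℤ with probability at most its measure. So this update contributes expected cost at most $|\Delta|\sum_{j'\ge j}2^{-j'}\le4c_i|\Delta|$. The total variation of $w_i$ is at most 8 times the final $z_i$. This step therefore costs at most 32W in expectation.

**Second rounding step.** For a fixed class, define
$$\Phi=\max_x\sum_{i\text{ in the class},\ x_i\ge x}\big(w_i-\mathbf 1\{i\text{ is refuted}\}\big)\ge0 .$$
Only growth of mass can increase Φ, and by no more than that growth. Indeed, closing rule 1 removes the lowest members, and closing rule 2 removes a nonnegative term.

When the second rounding step acts, Φ ≥ 1. Refuting the highest unrefuted member lowers every sum containing it by 1. The other sums contain only refuted members and are nonpositive, so Φ falls by 1.

The number of these refutations is thus at most the total mass ever added to the class. Their cost over all classes is at most 8W.

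Closing rule 2 and the desirable solutions together cost at most 4W. The expected total is at most 44W ≤ 132 V ln M. ∎

### A.4 Lower bound in Theorem 2

Call a desirable solution *easy* if $a_i=1/\eta$, where η is small.

**The random list.** Fix an integer ω ≥ 2. Let $G=\min(G_0,\omega^2)$, where $G_0$ is geometric on {1, 2, …} with mean ω. Form a random ordered tree whose root has level m and whose leaves have level 1. Each internal node has an independent number of children distributed as G.

Embed this tree in the complete ω²-ary tree by using the first G children of each node. A node of level j is a desirable solution with $a_i=\omega^{m-j}$. Its objective value is 2δ times its postorder index in the complete tree.

Visit the leaves from left to right. For each leaf, list an easy solution whose objective value is δ below that of the leaf. Then list the nodes not yet listed on the path from the leaf to the root. Call the ensuing checkpoint the checkpoint of that leaf.

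Finally, pad the list with at least one easy solution, each above everything before it, to reach length K. This is possible for every sufficiently large K.

**Cost of any algorithm.** At the checkpoint t of a leaf, its m path nodes and its easy solution are the m + 1 highest solutions so far. One of them has been eliminated. By Lemma 1,
$$\sum_{i\text{ on the path}}a_iN_i(t)\ge1-o(1)\tag{1}$$
in probability.

Condition on the list and the algorithm's history up to this checkpoint. Each ancestor has at most ω − 1 further children in expectation. Hence the expected number of leaves descending from the level-j path node, counted from the current leaf onward, is at most
$$1+\sum_{l=2}^j(\omega-1)\omega^{l-2}=\omega^{j-1}.$$

Now sum (1) over all leaves. Each unit given to a level-j node since the previous leaf's checkpoint contributes at most $\omega^{m-j}\omega^{j-1}=\omega^{m-1}$ in conditional expectation. There are finitely many trees, and the expected number of leaves is $(\mathrm EG)^{m-1}$. Therefore
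$$\mathrm E\,C_{\mathcal P}(\theta)\ge(\mathrm EG/\omega)^{m-1}.\tag{2}$$

**The benchmark.** Choose a set of nodes meeting every root-to-leaf path. Give $1/a_i$ units to each chosen node and to each easy solution.

At the checkpoint of a leaf, a chosen node is among the m highest solutions. At every other checkpoint the latest easy solution is among them, and at termination it is the highest. So the allocation is sufficient.

Let $o_j$ be the least cost of such a set of nodes in a level-j subtree, divided by $\omega^{j-m}$. Then $V\le o_m+K\eta$ and $o_1=1$. For j ≥ 2,
$$o_j=\min\Big\{1,\ \omega^{-1}\sum_{l=1}^Go_{j-1}^{(l)}\Big\},$$
where the $o_{j-1}^{(l)}$ are independent copies of $o_{j-1}$.

Jensen's inequality gives $\mathrm Eo_j\le\mathrm E\min\{1,(G/\omega)\mathrm Eo_{j-1}\}$. As ω → ∞, G/ω converges in distribution to a unit exponential variable Z, and EG/ω → 1. Since $\mathrm E\min(1,Z/\rho)=(1-e^{-\rho})/\rho$, induction gives $\limsup_\omega\mathrm Eo_j\le1/\rho_j$.

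Combine this with (2), letting first η → 0, then K → ∞, then ω → ∞. This yields $\liminf_KR_0(K,M)\ge\rho_m$. Lastly, $e^{\rho_{j+1}}\ge e^{\rho_j}+1$, so $\rho_m\ge\ln M$. ∎

### A.5 Upper bound in Theorem 3

Ignore the Budget Rule at first, and suppose V ≤ B. Some counter always grows while the clock runs, since $\max(a_i',r_i)\ge1/4$. No counter exceeds 1, because a refuted solution leaves and a certified one remains the lowest for as long as it is held.

We claim that *every eliminated solution above a held solution has a′ = 0*. Indeed, any eliminated solution with a′ > 0 was either certified or lies below a certified solution. In both cases everything below it is eliminated too.

Let $N^*$ be optimal. While the clock runs, some held s has $e_s^t(N^*)\ge1$. Replacing the $a_i$ by the $a_i'$ lowers this evidence by at most V/(2B) ≤ 1/2. By the claim,
$$\sum_{i\text{ held}}r_iN_i^*+\sum_{i\text{ held, not lowest}}a_i'N_i^*\ge\frac12 .$$
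Integrating over the total clock time Y gives $Y/2\le\sum_i(p_i+q_i)N_i^*\le2V$.

An action of type 1 or 2 costs at most the time for which its counter has run. At most 2M counters run at once, so these actions cost at most 2MY in total.

A flush costs at most 4M + 2B. The solution that triggers it was admitted after the previous flush and has $r_i\le1$. So at least one unit of clock time precedes each flush since the previous one, and there are at most Y flushes. The total cost is therefore at most
$$(6M+2B)Y\le(24M+8B)V .$$

With the Budget Rule, the cost never exceeds 5K. If V ≤ B and the rule is invoked, then K < (24M + 8B)V, so the cost is at most (120M + 40B)V. If V > B, the cost is at most 5K < 5BV. ∎

### A.6 Lower bound in Theorem 3

Put $h=\lfloor\sqrt K/2\rfloor\ge4$. Call a solution *hard* if $u_i=0$, and *easy* as in A.4. We construct two lists with the following common prefix, of length $t_0=1+hm$.

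- Solution 1 has $u_1=1-h^{-1/2}$. It is acceptable, with $a_1=1/h$ and $r_1\ge1/4$.
- Then come h blocks, each consisting of one easy solution followed by m − 1 hard ones. Their objective values increase along the list and stay below $x_1$.

In θ, the prefix is followed by easy solutions with increasing values above $x_1$, up to length K.

In θ′, it is first followed by $h^2+m$ solutions with $u_i=1+\eta$, which lie above the blocks and below solution 1. The list is then completed as in θ. There is room for at least one final easy solution, since
$$2+hm+h^2+m\le2+\tfrac34K+\sqrt K\le K .$$
Both instances are admissible and have exactly one acceptable solution.

**The benchmarks.** Give η units to every easy solution.

In θ, also give 4 units to solution 1. During the prefix, only members of the current block can then have evidence below 1. Afterwards, only the latest solution can.

In θ′, give h units to solution 1. This yields evidence at least 1 against it and against everything below it. Hence
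$$V(\theta)\le4+K\eta,\qquad V(\theta')\le h+K\eta .$$

**Cost of any algorithm.** Let E be the event that solution 1 is eliminated by checkpoint $t_0$ and $N_1(t_0)<h/2$. It has the same probability under θ and θ′. Choose a sequence α → 0 along which this probability tends to some p.

Consider θ outside E. Either $N_1(t_0)\ge h/2$, or solution 1 is held throughout the prefix with $N_1(t_0)<h/2$.

In the latter case, at most m − 1 other solutions are held at the checkpoint ending each block. So some member s of that block has been eliminated. The only admitted solutions above s are solution 1 and hard members of the same block. Solution 1 supplies less than 1/2 of evidence, so by Lemma 1 those hard members have received at least 1/2 − o(1) units. Summing over the blocks, both cases give
$$C_{\mathcal P}(\theta)\ge(1-p)h/2 .$$

Now consider θ′ on E. Solution 1 cannot be simulated again. Before the final easy solutions arrive, at least h² of the unacceptable solutions must be eliminated.

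For each of them, the solutions above it supply less than 1/2 of evidence. By Lemma 1, each must itself receive at least $(1/2-o(1))/(1+\eta)^2$ units. Thus
$$C_{\mathcal P}(\theta')\ge\frac{p\,h^2}{2(1+\eta)^2}.$$

Suppose $C_{\mathcal P}\le\lambda V$ on all admissible instances with one acceptable solution. Adding the bound for θ to $(1+\eta)^2/h$ times the bound for θ′ gives
$$\frac h2\le\lambda\Big[4+K\eta+(1+\eta)^2\Big(1+\frac{K\eta}h\Big)\Big].$$
Letting η → 0 gives λ ≥ h/10. Since $h\ge3\sqrt K/8$ for K ≥ 64, we obtain $\lambda\ge\sqrt K/27$. ∎

### A.7 Proof of Theorem 4

Rescale the objective values in A.4 and A.6 so that all gaps are at least D ≥ δ. This leaves V and both arguments unchanged.

A valid algorithm for noisy objectives yields one for exact objectives, at the same cost, by generating the noise itself. So the lower bounds on $C_{\mathcal P}$ carry over. It remains to show that the noisy benchmark of each of these finitely many instances θ is at most V(θ) + o(1) as D → ∞.

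Run the tuned algorithm of Theorem 1 at level α/3, feeding it the nominal values $x_i$ of θ. On each admission, first take $\lceil32\sigma_X^2D^{-2}\ln(6/\alpha)\rceil$ separate replications, and check that their objective mean is within D/4 of $x_i$.

If a check fails, switch to the safe rule of Lemma 2, ranking solutions by fresh objective means. With O(L) replications per solution, that rule classifies all desirable and unacceptable solutions correctly, and estimates every objective value with error below δ/2, with probability at least 1 − α/3.

To verify validity, take any true instance satisfying the indifference-zone condition, with best solution s. Let j be the first index whose true objective value differs from its nominal value by at least D/2. Put j = K + 1 if there is none. If j ≤ K, its check passes with probability at most α/3.

Among the solutions before j, the true and nominal orders agree. If s < j, then s is best in the instance that has the nominal objective values, the true constraint means before j, and unacceptable solutions from j onward. So the tuned algorithm eliminates s by checkpoint j − 1 with probability at most α/3. If s ≥ j, it cannot do so. Adding the error of the safe rule, the total error is at most α.

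Under θ, the safe rule is used with probability at most Kα/3. The checks add $16K\sigma_X^2/(\tau^2D^2)$ to the limiting cost, and this vanishes as D → ∞. ∎
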